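# Convergence to the Global Minimizer of a Sparse Regularization Model for Inverting Low-Frequency Fourier Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Xu proved that their fixed-point proximity algorithm for inverting incomplete Fourier transforms converges to a local minimizer of a model regularized by the Moreau envelope of the $\ell_0$ norm, under a parameter restriction and a nondegeneracy condition on the limit. We strengthen the conclusion from local to global optimality for low-frequency data of separated pulses. Suppose that $s$ pulses of arbitrary signs on the unit period are at least $C\log(s+1)/f$ apart, where $f$ is the cutoff frequency. For a range of parameters and an explicit initial point, the unmodified algorithm converges to the unique global minimizer, which is the true signal. The required separation is independent of the grid, although neighboring columns of the matrix become parallel as the grid is refined and the model has exponentially many local minimizers. The result is stable under small noise, and nondegeneracy is proved rather than assumed. The number of iterations needed to find the support is the fifth power of the super-resolution factor, up to a logarithm.

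## 1 Introduction

The goal of this paper is to determine which minimizer is computed by the fixed-point proximity algorithm of Wu and Xu [17]. Their algorithm reconstructs a signal from part of its Fourier transform by penalizing the Moreau envelope of the $\ell_0$ norm of its framelet coefficients. Their motivating application is seismic modeling, where only low frequencies are available and the signal is a train of pulses.

Let $\beta$ be the index of the envelope and $\gamma$ the regularization parameter. The main theorem of [17] states that, if $\beta/\gamma<(\sqrt5-1)/2$, the iterates converge to a local minimizer of a two-variable model. The limit also locally minimizes the envelope model, provided that none of its entries lies on the threshold.

Local convergence of such methods is now well understood. It was proved for iterative hard thresholding in [2] and extended in [1, 13]. The paper [8] treats inexact fixed-point proximity algorithms with general convex fidelity terms. These results do not say which local minimizer is reached.

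Recovery guarantees for hard thresholding, such as [3], rest on restricted isometry or incoherence. Both properties fail for low-frequency data on a fine grid. For this reason, [7, 9] modify the thresholding step so that neighboring indices exclude each other. The guarantees for the band-excluded methods in [9] locate each spike only up to its coherence band. Other non-convex approaches optimize over the spike positions [11, 15]. Convex programming gives exact recovery at separation $2/f$ [4] and even $1.26/f$ [10], but this says nothing about the $\ell_0$ iteration.

The main purpose of this paper is to prove that the algorithm of [17] reaches the global minimizer in this coherent regime. We start it at the zero-filled inverse Fourier transform when the pulse amplitudes differ by a factor of at most 4. For any larger dynamic range, we first erase the side lobes of that transform by an explicit rule. Theorem 5.7 shows that the iterates find the exact support and converge to the least squares solution on it. For exact data, the limit is the true signal and the unique global minimizer. The theorem also gives upper and lower bounds for the identification time that match up to a logarithm. To our knowledge, this is the first exact recovery theorem for plain hard thresholding from low frequencies with a separation independent of the grid.

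Several ingredients have earlier sources. Comparing an iterate with a smoothed solution whose width depends on the iteration is an idea of [12] and Chizat [5]. The scale $k^{-1/5}$ already arises in [5] for convex problems. The use of signs to control an error by low-order moments is familiar from the super-resolution of positive sources [14], and testing against band-limited interpolants goes back to [6]. The new difficulty is that hard thresholding deletes entries irreversibly. We must prove that a true position is never deleted, although the pulses interact throughout a long iteration.

The paper has six sections. Section 2 recalls the model and records local convergence for all parameters. Section 3 describes the data and their kernel. Section 4 studies the local and global minimizers. Section 5 contains the convergence analysis and the main theorem, and Section 6 concludes.

## 2 The Sparse Regularization Model and the Fixed-Point Algorithm

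In this section, we recall the algorithm and identify it with iterative hard thresholding.

Let $\mathcal F$ be the unitary $M\times M$ Fourier matrix. Let $\mathcal R$ select a set of $d$ frequencies that is symmetric about zero, and let $W$ be a real $N\times M$ matrix with $W^*W=\mathrm{Id}$. Put $K:=\mathcal R\mathcal FW^*$. Then $KK^*=\mathrm{Id}$, and $K^*K$ is a real orthogonal projection. The data $r\in\mathbb C^d$ are conjugate symmetric, so $K^*r$ is real. We write $\|\cdot\|$ for the Euclidean norm.

For $\beta,\gamma>0$, the two models of [17] minimize
$$
F(x,y):=\tfrac12\|Ky-r\|^2+\tfrac{\gamma}{2\beta}\|x-y\|^2+\gamma\|x\|_0,\qquad x,y\in\mathbb R^N,
$$
and
$$
Q(y):=\min_xF(x,y)=\tfrac12\|Ky-r\|^2+\gamma\sum_j\min\{y_j^2/(2\beta),1\}.
$$
The algorithm is
$$
x^{k+1}\in\operatorname{prox}_{\beta\|\cdot\|_0}(y^k),\qquad y^{k+1}=x^{k+1}-\tfrac\beta\gamma K^*(Ky^{k+1}-r).\tag{2.1}
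$$
Set
$$
\theta:=\sqrt{2\beta},\qquad \tau:=\frac{\beta}{\beta+\gamma},\qquad \Phi(x):=\tfrac12\|Kx-r\|^2+(\beta+\gamma)\|x\|_0 .
$$
The proximity operator keeps entries of modulus greater than $\theta$ and deletes those of modulus less than $\theta$. Ties may be broken arbitrarily throughout.

Since $(\mathrm{Id}+\frac\beta\gamma K^*K)^{-1}=\mathrm{Id}-\tau K^*K$, the unique minimizer $Y(x)$ of $F(x,\cdot)$ satisfies
$$
Y(x)=x+\tau K^*(r-Kx),\qquad F(x,Y(x))=(1-\tau)\Phi(x).\tag{2.2}
$$
In particular, $y^k=Y(x^k)$ for $k\ge1$. Thus (2.1) is iterative hard thresholding with step $\tau<1$, and the argument of [2] removes the parameter restriction of [17]. The last assertion below has a counterpart for a constrained model in [18]. We include the short proof and do not claim it as new.

**Theorem 2.1.** *For all $\beta,\gamma>0$ and every initial point, the sequence (2.1) converges R-linearly to a local minimizer $(x^\star,y^\star)$ of $F$, and $F(x^k,y^k)\to F(x^\star,y^\star)$. The support of $x^k$ is eventually that of $x^\star$, and $x^\star$ is a least squares solution on this support. The vector $y^\star$ is a local minimizer of $Q$ if and only if $|y^\star_j|\ne\theta$ for all $j$.*

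*Proof.* For $k\ge1$, the vector $x^{k+1}$ minimizes
$$
\langle K^*(Kx^k-r),x-x^k\rangle+\tfrac1{2\tau}\|x-x^k\|^2+(\beta+\gamma)\|x\|_0 .
$$
As $\|K\|=1$, it follows that $\Phi(x^{k+1})+\frac{1-\tau}{2\tau}\|x^{k+1}-x^k\|^2\le\Phi(x^k)$. A change of support requires $\|x^{k+1}-x^k\|\ge\theta$, so the support is eventually a fixed set $S$.

From then on, the iteration is gradient descent for least squares on $S$. Its iteration matrix is symmetric with spectrum in $[1-\tau,1]$, so it converges R-linearly to a least squares solution $x^\star$. The entries of $x^\star$ on $S$ have modulus at least $\theta$, and hence the values of $F$ converge.

Any $x$ near $x^\star$ either has support $S$ or pays an additional $\beta+\gamma$ in $\Phi$. Thus $x^\star$ locally minimizes $\Phi$, and by (2.2), $(x^\star,y^\star)$ locally minimizes $F$.

Passing to the limit gives $x^\star\in\operatorname{prox}_{\beta\|\cdot\|_0}(y^\star)$. If $y^\star$ has no entry of modulus $\theta$, this operator is single-valued and continuous near $y^\star$. Then $Q(y)=F(\operatorname{prox}_{\beta\|\cdot\|_0}(y),y)\ge Q(y^\star)$ near $y^\star$. If $|y_j^\star|=\theta$, the right derivative of $Q$ along coordinate $j$ is smaller than the left derivative, which excludes a local minimum. ∎

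## 3 Low-Frequency Data and Their Kernel

In this section, we specify the data and establish a positivity property of the low-pass kernel.

Let $\mathcal R$ select the frequencies $|n|\le f$, so that $d=2f+1$. Put $h:=2\pi f/M$. We place sample $j$ at the point $u=jh$ of a circle of length $2\pi f$, and write $|u-v|$ for the distance on this circle. In these units, the resolution of the data is of order 1 and the super-resolution factor is of order $1/h$.

We use an undecimated tight framelet. Its masks $\psi_0,\dots,\psi_L$ are real, are supported in $\{-J,\dots,J\}$, and have symbols satisfying
$$
\textstyle\sum_l|\widehat\psi_l|^2=1,\qquad \widehat\psi_0(0)=1 .
$$
A coefficient vector has one channel for each mask, and $W^*x=\sum_l\psi_l*x_l$. Channel 0 is the low-pass channel. This setting includes the undecimated piecewise linear spline framelet and the case $W=\mathrm{Id}$. The low-pass columns of $K$ have squared norm
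$$
\rho:=\frac1M\sum_{|n|\le f}|\widehat\psi_0(2\pi n/M)|^2 .
$$

The true vector $x^\dagger$ has $s\ge1$ nonzero entries $a_1,\dots,a_s$, located at grid points $t_1,\dots,t_s$ of the low-pass channel. The data are $r=Kx^\dagger+\xi$, where $\xi$ is noise. Let $\Delta:=\min_{i\ne j}|t_i-t_j|$, with $\Delta:=2\pi f$ if $s=1$.

**Assumption A.** For a number $\kappa\ge 9/2$ and a number $\varepsilon>0$,
$$
\tfrac98\theta\le\rho|a_i|\le\kappa\theta\ \ \text{for all } i,\qquad \Delta\ge\frac{1+\log s}{\varepsilon},\qquad \frac h\varepsilon\le\tau\le\varepsilon,\qquad \|\xi\|\le\frac{\varepsilon h^3\theta}{\sqrt\rho}.
$$

The numbers $\theta>0$ and $\tau\in(0,1)$ can be prescribed independently through $\beta$ and $\gamma$. The first condition allows a dynamic range of $8\kappa/9$.

From now on, Assumption A is in force, and $\varepsilon$ is sufficiently small in terms of $J$ and $\kappa$. The letters $c,C$ denote positive constants depending only on $J$ and $\kappa$. The symbol $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in the problem data, the position and the iteration index.

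In the proofs, we divide all vectors by $\theta/\rho$, and $\beta,\gamma$ by $(\theta/\rho)^2$. We may therefore assume that
$$
\theta=\rho,\qquad \tfrac98\le|a_i|\le\kappa,\qquad \nu:=\|\xi\|/\sqrt\rho\le\varepsilon h^3 .
$$
Put $\omega_{ij}:=1/|t_i-t_j|$ for $i\ne j$, and $\omega_{ii}:=0$. The separation condition gives
$$
\textstyle\sum_j\omega_{ij}\le2\varepsilon,\qquad 1\le s\le2\pi\varepsilon f.\tag{3.1}
$$
By Bernstein's inequality, each $\widehat\psi_l$ has Lipschitz constant $J$. On the observed band $[-h,h]$ we thus have $|\widehat\psi_0-1|\le Jh$, and $|\widehat\psi_l|\le Jh$ for $l\ge1$. In particular, $\rho=(1+o(1))h/\pi$.

The entry of $K^*K$ joining position $u$ of channel $l$ to position $v$ of channel 0 is $\rho\,G_l(u-v)$, where
$$
G_l(u):=\frac1{M\rho}\sum_{|n|\le f}\big(\overline{\widehat\psi_l}\,\widehat\psi_0\big)(2\pi n/M)\,e^{inu/f}.
$$
The function $G:=G_0$ is even and satisfies $G(0)=1$, $|G|\le1$ and $G(u)\ge1-u^2/2$. Hence neighboring low-pass columns of $K$ have coherence at least $1-h^2/2$. Define
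$$
\sigma:=-G''(0),\qquad H:=-G'/\sigma,\qquad \Gamma(u,v):=G(u-v)-G(u)G(v)-\sigma H(u)H(v),
$$
and let $I:=[-3,3]$.

**Lemma 3.1.** *The following statements hold.*

*(i) For $0\le m\le4$ and $l\ge1$, we have $|G^{(m)}(u)|\le C/(1+|u|)$ and $|G_l^{(m)}(u)|\le Ch/(1+|u|)$.*

*(ii) As $\varepsilon\to0$, $G$ tends to $\sin u/u$ in $C^4$ on every bounded interval. The function $H$ is odd, and on $I$,*
$$
c\le G(u)\le1-cu^2,\qquad c\le H(u)/u\le C,\qquad |H(u)-u|\le C|u|^3 .
$$

*(iii) For $u,v\in I$, we have $cu^2v^2\le\Gamma(u,v)\le Cu^2v^2$.*

*Proof.* The partial sums of $e^{inu/f}$ are bounded by $\pi f/|u|$. The sequence $(n/f)^m(\overline{\widehat\psi_l}\widehat\psi_0)(2\pi n/M)$ has supremum and total variation at most $C$ for $l=0$, and at most $Ch$ for $l\ge1$. Since $M\rho\ge cf$, summation by parts gives (i).

The function $G$ and its derivatives are Riemann sums, with weights $(1+o(1))/d$, for $\frac12\int_{-1}^1e^{itu}\,dt$ and its derivatives. Let $j_n$ denote the spherical Bessel functions. Then $G\to j_0$, $\sigma\to1/3$ and $H\to3j_1$. The first positive zeros of $j_0$ and $j_1$ are $\pi$ and $4.49\ldots$, and both exceed 3. This yields (ii).

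For (iii), put $j_{-1}(u):=\cos u/u$ and
$$
\Theta_n:=\frac{uv}{u-v}\big(j_n(u)j_{n-1}(v)-j_{n-1}(u)j_n(v)\big).
$$
Then $\Theta_0=j_0(u-v)$. The recurrence $j_{n-1}+j_{n+1}=(2n+1)j_n/u$ gives $\Theta_{n+1}=\Theta_n-(2n+1)j_n(u)j_n(v)$. Therefore the limit of $\Gamma$ is
$$
\Theta_2=uj_1(u)\,vj_1(v)\,\frac{\chi(u)-\chi(v)}{u-v},\qquad \chi:=j_2/j_1 .
$$
We use the classical expansion $\chi(u)=\sum_m2u/(z_m^2-u^2)$, where the $z_m$ are the positive zeros of $j_1$ [16, §15.41]. It shows that $\chi'$ lies between two positive constants on $I$. Hence (iii) holds for $\Theta_2$.

Both $\Gamma$ and $\Theta_2$ vanish to second order on $u=0$ and on $v=0$. By (ii), $\partial_u^2\partial_v^2(\Gamma-\Theta_2)=o(1)$ on $I^2$. Thus $\Gamma-\Theta_2=o(1)u^2v^2$, which proves (iii). ∎

For a low-pass vector $e$, write $(G*e)(u):=\sum_ve(v)G(u-v)$. The low-pass entries of $K^*\xi$ are samples of a trigonometric polynomial $\rho\tilde\xi$. By the Cauchy–Schwarz inequality, $\tilde\xi$ and all its derivatives are bounded by $\nu$, and the other entries of $K^*\xi$ are bounded by $C\rho\nu$.

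The low-pass entries of $K^*r$ are therefore $\rho p_0(u)$, where $p_0:=G*x^\dagger+\tilde\xi$. If $t_i$ is a center nearest to $u$, then Lemma 3.1(i) and (3.1) give
$$
p_0(u)=a_iG(u-t_i)+o(1),\tag{3.2}
$$
and the same holds for the first two derivatives. The entries of $K^*r$ in the other channels are $o(1)\rho$.

## 4 Local and Global Minimizers of the Model

In this section, we show that the model has many local minimizers, and we identify its global minimizer. The first result explains why Theorem 2.1 cannot give recovery by itself.

**Proposition 4.1.** *Algorithm (2.1) has at least $h^{-s}$ fixed points $(x,y)$ such that $y$ is a local minimizer of $Q$.*

*Proof.* Choose low-pass grid points $t_i'$ with $|t_i'-t_i|\le1$. There are at least $h^{-s}$ choices. The Gram matrix of the corresponding columns is $\rho(\mathrm{Id}+o(1))$ in the row-sum norm. By (3.2), the least squares solution $x$ on these columns has entries $a_iG(t_i'-t_i)+o(1)$. Their moduli lie in $[c,C]$ and so exceed $\theta=\rho$.

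The vector $Y(x)-x$ vanishes on the support of $x$. By Lemma 3.1(i), its other entries have modulus at most $C\tau\rho<\theta$. Thus $(x,Y(x))$ is a fixed point without ties, and Theorem 2.1 applies. ∎

We next bound the cost of using too few coefficients.

**Lemma 4.2.** *If $\|x\|_0=n\le s$, then $\|K(x-x^\dagger)\|^2\ge c\rho(s-n)$. If $n=s$ and $Kx=Kx^\dagger$, then $x=x^\dagger$.*

*Proof.* Assign each nonzero entry of $x$, in any channel, to a nearest center. Let $n_j$ be the number assigned to $t_j$, and put $n_+:=\sum_j\max\{n_j-1,0\}$. Exactly $s-n+n_+$ indices have $n_i=0$. By (3.1), at most $n_+$ indices $i$ satisfy $\sum_j\omega_{ij}\max\{n_j-1,0\}>2\varepsilon$. Hence there is a set $\mathcal G$ of at least $s-n$ indices $i$ such that
$$
n_i=0,\qquad \textstyle\sum_j\omega_{ij}n_j\le4\varepsilon .
$$

Fix $i\in\mathcal G$. Let $\mathcal V$ be the union of the support of $W^*x$ and the supports of the true pulses other than the $i$-th. At most $(2J+1)(n_j+1)$ of these points come from the index $j$, and each of them is at least $|t_i-t_j|/3$ away from $t_i$. Thus $\sum_{v\in\mathcal V}|v-t_i|^{-1}\le C\varepsilon$.

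For $v\in\mathcal V$, put $\vartheta:=|v-t_i|/f\in(0,\pi]$ and $m:=\lceil\pi/(2\vartheta)\rceil\le3\pi/(2\vartheta)$. With $T_m$ the Chebyshev polynomial, consider
$$
u\longmapsto T_m\Big(1-\frac{1-\cos(\pi/(2m))}{1-\cos\vartheta}\Big(1-\cos\frac{u-t_i}{f}\Big)\Big).
$$
This trigonometric polynomial has degree $m$, is bounded by 1, equals 1 at $t_i$, and vanishes at $v$. The product of these polynomials over $v\in\mathcal V$ has degree at most $C\varepsilon f\le f/2$.

Multiply the product by the Fejér kernel of degree $\lfloor f/2\rfloor$, centered at $t_i$ and normalized to equal 1 there. The result $\phi_i$ has degree at most $f$, vanishes on $\mathcal V$, and satisfies
$$
\phi_i(t_i)=1,\qquad |\phi_i(u)|\le\min\{1,C(1+|u-t_i|)^{-2}\}.
$$
Bernstein's inequality gives $|\phi_i'|\le1$. Consequently,
$$
\langle W^*(x^\dagger-x),\phi_i\rangle=a_i\sum_j\psi_0(j)\phi_i(t_i+jh)=a_i(1+o(1)).
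$$

Let $\phi:=\sum_{i\in\mathcal G}\operatorname{sign}(a_i)\phi_i$. Then $\langle W^*(x^\dagger-x),\phi\rangle\ge|\mathcal G|$. The samples of $\phi$ are bounded by $C$ and have $\ell_1$ norm at most $C|\mathcal G|/h$, so $\|\phi\|^2\le C|\mathcal G|/h$. Since $\phi$ contains only observed frequencies, $|\mathcal G|\le\|K(x-x^\dagger)\|\,\|\phi\|$. This proves the first assertion.

For the second, (3.1) shows that $W^*(x-x^\dagger)$ has at most $2s(2J+1)\le d$ nonzero samples. Any $d$ columns of $\mathcal R\mathcal F$ are independent, by the Vandermonde determinant. Hence $W^*x=W^*x^\dagger$.

Each of the $s$ translated masks used by $x$ overlaps at most one true pulse. So each true pulse overlaps exactly one of them and is a multiple of it. Only $\psi_0$ has nonzero sum, and therefore the channel, the position and the amplitude agree. ∎

**Proposition 4.3.** *We have $\inf Q=\inf F\ge\gamma s$. If $\xi=0$, then $(x^\dagger,x^\dagger)$ is the unique global minimizer of $F$, and $x^\dagger$ is the unique global minimizer of $Q$.*

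*Proof.* Since $h\le\varepsilon\tau$, we have $\beta+\gamma=\rho^2/(2\tau)=o(1)\rho$. Also $\|\xi\|^2=o(1)\rho$. If $\|x\|_0=n<s$, Lemma 4.2 therefore gives
$$
\tfrac12\|Kx-r\|^2\ge c\rho(s-n)>(\beta+\gamma)(s-n).
$$
It follows that $\Phi(x)\ge(\beta+\gamma)s$ for all $x$, with equality exactly when $\|x\|_0=s$ and $Kx=r$. For $\xi=0$, Lemma 4.2 shows that equality holds exactly at $x^\dagger$. The assertions now follow from (2.2) and $Q(y)=\min_xF(x,y)$. ∎

## 5 Convergence Analysis

In this section, we prove that algorithm (2.1) finds the support of $x^\dagger$. By Proposition 4.1, the initial point must be specified. We call $y^0$ *admissible* in either of two cases.

- **Zero-filled start.** We have $\kappa=9/2$ and $y^0=K^*r$.
- **Start without side lobes.** The number $\kappa\ge 9/2$ is arbitrary. The vector $y^0$ is obtained from $K^*r$ by erasing each low-pass entry whose modulus is less than half the largest modulus of a low-pass entry within distance $2\kappa$.

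The proof proceeds as follows. The first iterate consists of one cluster around each $t_i$, and afterwards entries can only be deleted. Energy estimates and the positivity of $\Gamma$ show that all clusters contract on the common scale $(1+\tau k)^{-1/5}$. We then prove that no cluster can tilt far enough to lose a point near its center. Once each cluster has a bounded number of points, a contraction estimate finishes the argument.

### 5.1 One step of the iteration

**Lemma 5.1.** *Let $y^0$ be admissible. Then $x^1$ is supported in the low-pass channel, inside $\bigcup_i(t_i+I)$. It equals $\rho p_0$ on its support and has the sign of $a_i$ in $t_i+I$. Its support contains every grid point within distance $1/2$ of a center.*

*Proof.* The entries outside the low-pass channel are $o(1)\rho$ and are deleted. For the others, we use (3.2) and Lemma 3.1, together with
$$
\frac98\cdot\frac{\sin(1/2)}{1/2}>1,\qquad \sup_{|u|\ge3}\Big|\frac{\sin u}u\Big|<0.218<\frac29 .
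$$
These inequalities settle the zero-filled start. The signs are correct because $G>0$ on $I$.

For the second start, let $t_i$ be a center nearest to $u$. If $|u-t_i|\le1/2$, the entry is not erased. If $3<|u-t_i|\le2\kappa$, it is erased by comparison with the entry at $t_i$. If $|u-t_i|>2\kappa$, then $|p_0(u)|\le1/2+o(1)$, so the entry is below the threshold. ∎

As long as $x^k$ lies in the low-pass channel, define
$$
g_k:=\tilde\xi-G*(x^k-x^\dagger),\qquad p_k:=p_{k-1}+\tau g_k\qquad(k\ge1).
$$
By (2.2), the low-pass part of $y^k$ is $x^k+\tau\rho g_k$.

Most estimates concern one cluster. We then move $t_i$ to 0, change signs so that $a:=a_i>0$, and restrict all vectors to the grid points of $I$. A superscript $(i)$ identifies the cluster when needed. Let $S_k$ be the support of $x^k$ in $I$, with $S_0:=S_1$, and put
$$
e_k:=x^k-x^\dagger,\qquad \tilde y^k:=\rho p_k\mathbf 1_{S_k},\qquad R_k:=|\langle e_k,1\rangle|+|\langle e_k,u\rangle|+\langle e_k,u^2\rangle .
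$$
Here $\langle e,\phi\rangle=\sum_ue(u)\phi(u)$, and we call $\langle x^k,1\rangle$ the mass of the cluster. We write $\int_S\phi:=\rho\sum_{u\in S}\phi(u)$, summing over the grid points of $S$. We also write $\|\phi\|_{C^2}:=\max_{m\le2}\sup_I|\phi^{(m)}|$.

Four constants will be fixed, in this order: a small $\delta$, a small $\alpha\le\delta$, a large $\bar R$, and finally $\varepsilon$. The constants $c,C$ are independent of all four. The constants $c_*,C_*$ may depend on $\alpha$, but not on $\bar R$ or $\varepsilon$. The symbol $o(1)$ is understood with $\delta,\alpha,\bar R$ fixed.

We say that **property $(\mathrm P_k)$** holds if the following conditions are satisfied:

- the supports of $x^1,\dots,x^k$ are non-increasing;
- for $1\le n\le k$ and in every cluster, $x^n=\rho p_{n-1}\ge\rho$ on $S_n$, and $R_n\le\bar R$.

Lemma 5.1 gives $R_1\le C$, so $(\mathrm P_1)$ holds when $\bar R$ is large enough.

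**Lemma 5.2.** *Assume $(\mathrm P_k)$.*

*(i) On $I$ we have $g_k=-G*e_k+\eta_k$, with $\|\eta_k\|_{C^2}\le Z_k$ and $\|g_k\|_{C^2}\le C(R_k+Z_k)$. Here $Z_k=o(1)$, and*
$$
(Z_k^{(i)})^2\le C\varepsilon\sum_j\omega_{ij}(R_k^{(j)})^2+2\nu^2.\tag{5.1}
$$

*(ii) The vector $y^k$ equals $\rho p_k>0$ on $S_k$, and is $o(1)\rho$ outside the support of $x^k$. Hence all conditions in $(\mathrm P_{k+1})$ hold, except possibly $R_{k+1}\le\bar R$.*

*(iii) Let $z\ge0$ be supported in $S_k$, with $\langle z,1\rangle=a$ and $\langle z,u\rangle=0$. Then*
$$
\rho^{-1}\big(\|\tilde y^k-z\|^2-\|x^k-z\|^2\big)\le\tau\big(-cR_k^2+CZ_k^2+C\langle z,u^2\rangle^2\big).\tag{5.2}
$$
*For $z=x^\dagger$, the left side is also at least $-C\tau(R_k^2+Z_k^2)$.*

*Proof.* Since $e_k\ge0$ away from 0, Taylor's formula gives
$$
|\langle e_k,\phi\rangle|\le R_k\|\phi\|_{C^2}.\tag{5.3}
$$
Apply (5.3) in every cluster to the translates of $G,G',G''$, and use Lemma 3.1(i). This gives (i) with $Z_k^{(i)}:=C\sum_j\omega_{ij}R_k^{(j)}+\nu$. Inequality (5.1) follows from (3.1) and the Cauchy–Schwarz inequality.

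The same argument with the kernels $G_l$ bounds every entry of $y^k-x^k$ by $C\tau\rho(\bar R+\nu)=o(1)\rho$. Since $x^k\ge\rho$ on $S_k$, this proves (ii).

As $\Gamma$ vanishes on the axes,
$$
\langle e_k,G*e_k\rangle=\langle e_k,G\rangle^2+\sigma\langle e_k,H\rangle^2+\sum_{u,v}x^k(u)x^k(v)\Gamma(u,v).
$$
By Lemma 3.1(iii), the last sum is comparable to $\langle e_k,u^2\rangle^2$. The numbers $\langle e_k,G\rangle$ and $\langle e_k,H\rangle$ differ from $\langle e_k,1\rangle$ and $\langle e_k,u\rangle$, respectively, by at most $C\langle e_k,u^2\rangle$. Thus
$$
cR_k^2\le\langle e_k,G*e_k\rangle\le CR_k^2 .
$$
The left side of (5.2) equals
$$
2\tau\big(-\langle e_k,G*e_k\rangle+\langle e_k,\eta_k\rangle-\langle z-x^\dagger,g_k\rangle\big)+\tau^2\int_{S_k}g_k^2 .
$$
Here $|\langle e_k,\eta_k\rangle|\le R_kZ_k$ and $|\langle z-x^\dagger,g_k\rangle|\le C\langle z,u^2\rangle(R_k+Z_k)$. The integral is at most $C(R_k^2+Z_k^2)$. Young's inequality and $\tau\le\varepsilon$ give (iii). ∎

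### 5.2 Contraction of the clusters

Define
$$
\ell_k:=(1+\tau k)^{1/5},\qquad w_k:=\alpha/\ell_k ,
$$
and let $k_1$ be the largest $k$ with $h\le\alpha w_k$. Then
$$
\frac{\alpha^2}{2h}\le\ell_{k_1}\le\frac{\alpha^2}{h}.\tag{5.4}
$$
We say that **property $(\mathrm W_k)$** holds if $(\mathrm P_k)$ holds and, for $n\le k$ and in every cluster, $S_n$ contains all grid points of $[-w_n,w_n]$. Lemma 5.1 gives $(\mathrm W_1)$. The next three lemmas show that $(\mathrm W_k)$ implies $(\mathrm W_{k+1})$ for $k\le k_1$.

We track the height $P_n:=p_n(0)$, the slope $b_n:=p_n'(0)$, and the quantities
$$
E_n:=\int_{S_n}p_n^2,\qquad D_n:=2aP_n-E_n,\qquad A_n:=\tau\sum_{m=1}^nR_m^2,\qquad B_n:=\tau\sum_{m=1}^nZ_m^2 .
$$

**Lemma 5.3.** *Assume $(\mathrm W_k)$ with $k\le k_1$. For $0\le n\le k$:*

*(i) $A_n+E_n+P_n\le C/w_n$ and $B_n=o(1)\ell_n$;*

*(ii) $1+A_n\ge c\ell_n$, and hence $B_n=o(1)(1+A_n)$;*

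*(iii) $D_n\ge c(1+A_n)$ and $P_n-1\ge c(1+A_n)$;*

*(iv) $|p_n(u)-P_n-b_nu|\le C\alpha^2(1+A_n)$ for $|u|\le w_n$.*

*Proof.* We have $D_n=\rho^{-1}(a^2-\|\tilde y^n-x^\dagger\|^2)$. Passing from $\tilde y^m$ to $x^{m+1}$, for $m<k$, deletes entries of size at most $\rho$ away from 0. Each entry is deleted at most once, so these deletions increase $D$ by at most $\int_I1\le C$ in total. Lemma 5.2(iii) with $z=x^\dagger$ therefore gives
$$
D_0+cA_n-CB_n\le D_n\le C(1+A_n+B_n).\tag{5.5}
$$

(i) Let $z$ distribute the mass $a$ uniformly over the grid points of $[-w_n,w_n]$. Then $\rho^{-1}\|z\|^2\le C/w_n$ and $\langle z,u^2\rangle\le aw_n^2$. The deletions that produce $x^2,\dots,x^n$ occur outside the support of $z$, so they decrease the distance to $z$. Summing (5.2), and using $\rho^{-1}\|x^1\|^2\le C$ and $\tau nw_n^4\le1/w_n$, we obtain
$$
\rho^{-1}\|\tilde y^n-z\|^2+cA_n\le C/w_n+CB_n .
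$$
By (5.4), $\tau n\nu^2\le\varepsilon^2$. Hence (5.1) gives $B_n\le C\varepsilon^2(1+\max_jA_n^{(j)})$. Taking the maximum over the clusters and absorbing this term yields $A_n\le C/w_n$ and $B_n\le C\varepsilon^2/w_n$. The displayed inequality then bounds $E_n$, and (5.5) bounds $P_n=(D_n+E_n)/(2a)$.

(ii) The case $n=0$ is trivial. For $n\ge1$, put $\mathcal A:=1+A_n+B_n$. Choose $m\in\{1,\dots,n\}$ minimizing $R_m$, and let $E':=\rho^{-1}\|x^m\|^2$. By (5.3) and $R_m\le R_1\le C$,
$$
E'-aP_{m-1}=\langle e_m,p_{m-1}\rangle\le CR_m+C\tau\sum_{j=1}^{m-1}R_j(R_j+Z_j)\le C\mathcal A .
$$
By (5.5), also $2aP_{m-1}-E'\le D_{m-1}+C\le C\mathcal A$. Adding twice the first inequality to the second gives $E'\le C\mathcal A$.

By the Cauchy–Schwarz inequality, the mass of $x^m$ in $[-\lambda,\lambda]$ is at most $C\sqrt{\mathcal A(\lambda+h)}$. Take $\lambda:=c'/\mathcal A$, with $c'$ so small that this bound is at most $a/4$ whenever $h\le\lambda$.

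If $h>\lambda$, then $\mathcal A\ge c/h\ge c\ell_n$. If $h\le\lambda$, then either the mass of $x^m$ is at most $a/2$, or $\langle x^m,u^2\rangle\ge a\lambda^2/4$. Both alternatives imply $R_m\ge c\mathcal A^{-2}$. By the choice of $m$, we get $\mathcal A\ge1+c\tau n\mathcal A^{-4}$, and again $\mathcal A\ge c\ell_n$. Since $B_n=o(1)\ell_n$, statement (ii) follows.

(iii) Let $\lambda_0:=\pi^{-1}\int_{-3}^3(\sin u/u)^2\,du<1$. Then $\int_IG^2=\lambda_0+o(1)$. By (3.2), $P_0=a+o(1)$ and $E_0\le\lambda_0a^2+o(1)$. Thus (5.5) and (ii) give
$$
D_n\ge(2-\lambda_0)a^2-o(1)+cA_n .\tag{5.6}
$$
In particular, $2aP_n\ge D_n\ge c(1+A_n)$.

If $P_{n-1}\le a$, then (5.6) yields $\rho^{-1}\|x^n\|^2\le E_{n-1}\le\lambda_0a^2+o(1)$. The Cauchy–Schwarz inequality then gives
$$
g_n(0)=a-\langle x^n,G\rangle+o(1)\ge(1-\lambda_0)a-o(1)>0 .
$$
So the height increases whenever it is at most $a$. Each step changes it by $o(1)$, and hence $P_n\ge a-o(1)\ge17/16$. Therefore $P_n-1\ge P_n/17$, which proves (iii).

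(iv) By the Cauchy–Schwarz inequality and (ii),
$$
\|p_n\|_{C^2}\le C+C\sqrt{\tau n(A_n+B_n)}\le C\ell_n^{5/2}(1+A_n)^{1/2}\le C\ell_n^2(1+A_n).
$$
Taylor's formula gives (iv). ∎

We now use the positivity of $\Gamma$ to describe the shape of a cluster. Define
$$
\mathcal L\phi:=\phi(0)G+\phi'(0)H-\phi .
$$

**Lemma 5.4.** *Assume $(\mathrm W_k)$ with $k\le k_1$.*

*(i) For $0\le n\le k$ and $u\in I$, we have $p_n(u)\le P_n+b_nH(u)$ and*
$$
\mathcal Lp_n(u)=\tau\sum_{m=1}^n\langle x^m,\Gamma(u,\cdot)\rangle+o(1)\ell_n^3u^2.\tag{5.7}
$$

*(ii) We have $S_{k+1}\subset[-C_*/\ell_k,C_*/\ell_k]$ and $R_{k+1}\le C_*$.*

*(iii) There is $c_1>0$, depending only on $J$ and $\kappa$, with the following property. If $v\in S_k$ is positive, then every grid point $u\in[0,c_1v]$ belongs to $S_k$ and satisfies $p_n(u)\ge\frac12b_nH(u)$ for $0\le n<k$.*

*Proof.* (i) We have $\mathcal LG=0$, $\mathcal L[G(\cdot-v)]=-\Gamma(\cdot,v)$, and $|\mathcal L\phi(u)|\le C\|\phi\|_{C^2}u^2$. Moreover,
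$$
\Big\|p_0-aG+\tau\sum_{m=1}^n\eta_m\Big\|_{C^2}\le o(1)+\sqrt{\tau nB_n}=o(1)\ell_n^3 .
$$
These facts prove (5.7).

Put $\Lambda_n:=P_n+\tau\sum_{m=1}^n\langle x^m,u^2\rangle$. For small $\alpha$, Lemma 5.3(ii)–(iv) gives
$$
\langle x^m,u^2\rangle\ge\int_{[-w_m,w_m]}u^2p_{m-1}\ge cP_{m-1}w_m^3\ge c_*\ell_m^{-2},
$$
because the linear part of $p_{m-1}$ cancels. Hence $\Lambda_n\ge1+c_*\tau n\ell_n^{-2}\ge c_*\ell_n^3$.

Set $U_n:=P_n(1-G)+\mathcal Lp_n$. The error in (5.7) is $o(1)\Lambda_nu^2$, so Lemma 3.1 shows that
$$
p_n=P_n+b_nH-U_n,\qquad c\Lambda_nu^2\le U_n(u)\le C\Lambda_nu^2 .\tag{5.8}
$$
This completes (i).

(ii) Lemma 5.3 gives $|b_ku|\le|p_k(u)|+CP_k$ on $[-w_k,w_k]$. Squaring and summing yields $b_k^2w_k^3\le C(E_k+P_k^2w_k)\le C/w_k$. Thus $|b_k|\le C_*\ell_k^2$.

For $u\in S_{k+1}$ we have $p_k(u)>0$. By (5.8), $c_*\ell_k^3u^2\le C_*\ell_k+C_*\ell_k^2|u|$, and so $|u|\le C_*/\ell_k$. The mass of $x^{k+1}$ is then at most $(E_k\int_{S_{k+1}}1)^{1/2}\le C_*$. This bounds $R_{k+1}$.

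(iii) Let $n<k$. Since $p_n(v)\ge1$, we have $X:=P_n-1+b_nH(v)\ge U_n(v)\ge0$. The ratio $t:=H(u)/H(v)$ is comparable to $u/v$, and (5.8) gives $U_n(u)\le C(u/v)^2U_n(v)$. For a small $c_1\le1/6$, the condition $0\le u\le c_1v$ therefore implies $t\le1/2$ and $U_n(u)\le tX/2$. Hence
$$
p_n(u)-1=(1-t)(P_n-1)+tX-U_n(u)\ge(1-t)(P_n-1)+tX/2 .
$$
The right side is positive and is at least $\frac12b_nH(u)$. Since $u\le1/2$, the point $u$ lies in $S_1$. The positivity shows that it survives until $S_k$. ∎

The next lemma is the central step. Deleting a point near the center requires a steep slope. We show that a steep slope displaces the center of mass in a direction that makes the slope decrease, so such a slope cannot build up.

**Lemma 5.5.** *Assume $(\mathrm W_k)$ with $k\le k_1$. Then $p_k>1$ at every grid point of $[-w_k,w_k]$.*

*Proof.* Let $w$ be the largest grid point not exceeding $w_k$, so that $h\le2\alpha w$. Suppose that $p_k(u_0)\le1$ at a grid point with $|u_0|\le w$. Lemma 5.3(iii) excludes $u_0=0$. All preceding estimates are invariant under reflection, so we may assume $u_0<0$. Write
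$$
q:=p_{k-1},\quad P:=P_{k-1},\quad b:=b_{k-1},\quad S:=S_k,\quad v:=\max S\ge w,\quad \mathcal A:=1+A_{k-1}.
$$

*Step 1: consequences of the deletion.* Since $u_0\in S$, we have $1\le q(u_0)\le1+o(1)$ and $g_k(u_0)\le0$. By Lemma 5.3(iii)–(iv),
$$
\big|P-1-b|u_0|\big|\le(C\alpha^2+o(1))(P-1).
$$
For $\alpha$ small in terms of $\delta$, it follows that
$$
c\mathcal A\le P-1\le(1+\delta)bw,\qquad b\ge c\ell_k^2/\alpha .\tag{5.9}
$$
Since $G\le1$, we also have $0\ge g_k(u_0)\ge aG(u_0)-\int_Sq-o(1)$. Hence
$$
\int_Sq\ge a-\delta .\tag{5.10}
$$

*Step 2: the restoring moment.* We claim that, for $1\le n\le k-1$,
$$
R_n\le\delta\ \text{ and }\ (1-\delta)b\le b_{n-1}\le b\quad\Longrightarrow\quad\langle x^n,H\rangle\ge cw .\tag{5.11}
$$
Fix such an $n$. Write $\hat q:=p_{n-1}$, $\hat P:=P_{n-1}$, $\hat b:=b_{n-1}$ and $\hat S:=S_n\supset S$. Then $\int_{\hat S}\hat q\le a+\delta$.

By Lemma 5.4(iii), the grid points of $[0,c_1v]$ lie in $S$ and contribute at least $cbv^2$ to this mass. Thus $bv^2\le C$, and (5.9) gives $v^2\le C\alpha/\ell_k^2$.

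For negative $u\in S$, we have $1\le q(u)\le P-b|H(u)|$, so $|u|\le Cw$. Therefore $S\subset[-Cv,v]$, and $q\le Cbv$ on $S$. Together with (5.10), this gives
$$
c\le bv^2\le C.\tag{5.12}
$$

We next compare the two heights. By (5.7) and $\Gamma\ge0$,
$$
\hat q-q\ge(\hat P-P)G+(\hat b-b)H-o(1)\ell_k^3u^2 .
$$
Sum over $S$, and use $\int_S\hat q\le a+\delta$ and (5.10). We obtain
$$
(\hat P-P)\int_SG\le2\delta+C\delta bv^2+o(1)\ell_k^3v^3\le C\delta .
$$
Since $\int_SG\ge cv$, relations (5.9) and (5.12) yield
$$
\hat P-1\le bw+C\delta bv .
$$
For negative $u\in\hat S$, it follows that $|H(u)|\le(\hat P-1)/\hat b\le w+C\delta v$. By Lemma 3.1(ii), first $|u|\le Cv$, and then $|u|\le|H(u)|+Cv^3$. As $v^2\le C\delta$, we conclude that $|u|\le w+C\delta v$.

We now split $\langle x^n,H\rangle=\int_{\hat S}\hat qH$ into three parts.

- There are at most $C\delta v/h$ points of $\hat S$ to the left of $-w$, because $-w$ is a grid point. At these points, $\hat q\le\hat P\le Cbv$ and $|H|\le Cv$. They contribute at least $-C\delta bv^3$.
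- By Lemma 5.3(iv), the points of $[-w,w]$ contribute at least $cbw^3-C\alpha^2\mathcal Aw^2$. Since $\mathcal A\le Cbw$, this is at least $cbw^3$ for small $\alpha$.
- The points to the right of $w$ contribute a nonnegative amount. If $c_1v\ge2w$, they contribute at least $cbv^3$, by Lemma 5.4(iii).

Whether or not $c_1v\ge2w$, the last two parts add up to at least $cbv^3$. We fix $\delta$ so small that the first part cancels at most half of this. Then (5.12) gives $\langle x^n,H\rangle\ge cv\ge cw$, which proves (5.11).

*Step 3: the slope cannot reach $b$.* The slope evolves by
$$
b_n-b_{n-1}=\tau g_n'(0),\qquad g_n'(0)=-\sigma\langle x^n,H\rangle+\eta_n'(0),
$$
and $b_0=o(1)$. Let $n_1\le k-1$ be the first index with $b_{n_1}\ge b$. Let $n_0$ be the last index before $n_1$ with $b_{n_0}<(1-\delta)b$. The step from $n_0$ to $n_0+1$ changes the slope by $o(1)$.

For $n_0+2\le n\le n_1$, the slope condition in (5.11) holds. If $R_n\le\delta$, then
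$$
g_n'(0)\le-cw+Z_n\le CZ_n^2/w .
$$
If $R_n>\delta$, then
$$
g_n'(0)\le C(R_n+Z_n)\le C(R_n^2+Z_n^2)/\delta .
$$
Summation gives
$$
\delta b\le o(1)+C(A_{k-1}+B_{k-1})/\delta+CB_{k-1}/w .
$$
Multiply by $w/\mathcal A$, and use (5.9), $w\le\alpha$ and $B_{k-1}=o(1)\mathcal A$. The result is $c\delta\le C\alpha/\delta+o(1)$. This is false once $\alpha$, and then $\varepsilon$, are small enough. ∎

We take $\bar R$ larger than the bound in Lemma 5.4(ii). Lemmas 5.2(ii), 5.4(ii) and 5.5 then prove $(\mathrm W_{k_1+1})$ by induction.

### 5.3 Identification of the support

Put $k_2:=k_1+1$. By (5.4) and Lemma 5.4(ii), each cluster of $x^{k_2}$ has at most $C_*$ points.

**Lemma 5.6.** *For all $k\ge k_2$, property $(\mathrm P_k)$ holds. In every cluster, $0\in S_k$, $y^k(0)\ge c_*$, and*
$$
\|e_k\|^2\le C(1-c\tau h^5)^{k-k_2}+C\varepsilon^2h^2 .\tag{5.13}
$$

*Proof.* Let $X_k$, $\widetilde X_k$ and $V_k$ be the vectors in $\mathbb R^s$ whose $i$-th entries are $\|e_k\|^2$, $\|\tilde y^k-x^\dagger\|^2$ and $R_k^2$ for cluster $i$. Inequalities between vectors or matrices are understood entrywise.

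Suppose that $(\mathrm P_k)$ holds and that $0\in S_k$ in every cluster. Inequalities (5.1) and (5.2) give
$$
\widetilde X_k\le X_k-c\tau\rho(\mathrm{Id}-\mathsf M)V_k+C\tau\rho\nu^2\mathbf 1,\qquad \mathsf M:=C\varepsilon(\omega_{ij}).
$$
Let $\Omega:=\sum_{m\ge0}(2\mathsf M)^m$. Then $\Omega\ge\mathrm{Id}$, its row sums are $1+o(1)$, and $\Omega(\mathrm{Id}-\mathsf M)=(\Omega+\mathrm{Id})/2$.

Every nonzero grid point has modulus at least $h$, so
$$
\|e_k\|\le\|e_k\|_1\le|\langle e_k,1\rangle|+2h^{-2}\langle e_k,u^2\rangle\le2h^{-2}R_k .
$$
Hence $V_k\ge h^4X_k/4$. Multiplying the vector inequality by $\Omega$, we obtain
$$
\Omega\widetilde X_k\le(1-c\tau h^5)\,\Omega X_k+C\tau h^5\varepsilon^2h^2\mathbf 1.\tag{5.14}
$$

By Lemma 5.3(ii)–(iii) and (5.4), we have $\rho D_{k_1}\ge2\mu$ in every cluster, for some $\mu\in(0,1/2]$ depending only on $J,\kappa,\alpha$. Thus $(X_{k_2})_i\le(\widetilde X_{k_1})_i\le a_i^2-2\mu$. For $k=k_2$, we therefore have
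$$
(\Omega X_k)_i\le a_i^2-\mu\quad\text{for all }i.\tag{5.15}
$$

We propagate (5.15), property $(\mathrm P_k)$ and the condition $0\in S_k$ together. If they hold at $k$, then (5.14) gives $(\widetilde X_k)_i\le(\Omega\widetilde X_k)_i\le a_i^2-\mu$. In every cluster, it follows that
$$
y^k(0)\ge a-\sqrt{a^2-\mu}\ge\frac{\mu}{2\kappa}>\rho .
$$
So $0\in S_{k+1}$ and $X_{k+1}\le\widetilde X_k$, which gives (5.15) at $k+1$. Since $S_{k+1}$ has at most $C_*$ points, $R_{k+1}\le C\|e_{k+1}\|_1\le C_*$. We take $\bar R$ larger than this constant as well. Lemma 5.2(ii) then gives $(\mathrm P_{k+1})$.

Finally, iterating (5.14) proves (5.13). ∎

We can now state and prove the main theorem, in the original normalization.

**Theorem 5.7.** *For every $J\ge0$ and $\kappa\ge9/2$, there are constants $\varepsilon,c,C>0$, depending only on $J$ and $\kappa$, with the following property. Suppose that Assumption A holds, and let $(x^k,y^k)$ be generated by (2.1) from an admissible $y^0$.*

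*(i) The sequence converges R-linearly to a pair $(x^\star,y^\star)$. The vector $x^\star$ has the same support as $x^\dagger$, is the least squares solution on that support, and satisfies*
$$
\|x^\star-x^\dagger\|\le2\|\xi\|/\sqrt\rho .
$$

*(ii) No entry of $y^\star$ has modulus $\sqrt{2\beta}$. The vector $y^\star$ is a local minimizer of $Q$, and*
$$
Q(y^\star)\le\inf Q+\tfrac12\|\xi\|^2 .
$$

*(iii) If $\xi=0$, then $x^\star=y^\star=x^\dagger$. In this case $(x^\star,y^\star)$ is the unique global minimizer of $F$, and $y^\star$ is the unique global minimizer of $Q$.*

*(iv) The supports of $x^1,x^2,\dots$ are non-increasing and contain the support of $x^\dagger$. The first index $k_\star\ge 1$ at which the two supports agree satisfies*
$$
\frac{c}{\tau h^5}\le k_\star\le\frac{C\log(1/h)}{\tau h^5}.
$$

*Proof.* The constants $\delta,\alpha,\bar R$ were chosen in terms of $J$ and $\kappa$, so the same is true of $c_*$ and $C_*$. All assertions are invariant under the rescaling of Section 3, and we again take $\theta=\rho$.

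Property $(\mathrm W_{k_2})$ and Lemma 5.6 show that the supports are non-increasing and contain every $t_i$. For $k\le k_1$, they also contain $t_i\pm h$. Hence $k_\star>k_1\ge c/(\tau h^5)$, by (5.4).

For $k\ge k_2+C\log(1/h)/(\tau h^5)$, inequality (5.13) gives $\|e_k\|<\rho$ in every cluster. A nonzero entry of $x^k$ has modulus at least $\rho$, so no entry remains outside the true support. Since $k_2\le C/(\tau h^5)$, this proves (iv).

Theorem 2.1 now gives R-linear convergence to a least squares solution on the true support. The Gram matrix of these columns is $\rho(G(t_i-t_j))_{i,j}$. By Lemma 3.1(i) and (3.1), its smallest eigenvalue is $\rho(1+o(1))\ge\rho/4$. This proves (i).

By Lemma 5.6, the entries of $y^\star$ on the true support have modulus at least $c_*>\theta$. By Lemma 5.2(ii), its other entries are $o(1)\theta$. Theorem 2.1 therefore shows that $y^\star$ locally minimizes $Q$. Moreover, (2.2) gives
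$$
Q(y^\star)\le(1-\tau)\Phi(x^\star)\le(1-\tau)\Phi(x^\dagger)\le\gamma s+\tfrac12\|\xi\|^2 .
$$
Proposition 4.3 completes (ii).

If $\xi=0$, then $x^\star=x^\dagger$ by (i), and $y^\star=Y(x^\dagger)=x^\dagger$. Proposition 4.3 gives (iii). ∎

## 6 Conclusions

We have shown that the fixed-point algorithm of Wu and Xu selects the global minimizer among exponentially many local ones when it is applied to exact low-frequency data of separated pulses. The separation does not grow as the grid is refined, and the limit is automatically nondegenerate. For fixed $\beta/\gamma$, the exponent 5 in the identification time is sharp.

The global result needs more hypotheses than the local one. It concerns on-grid low-pass pulses, small noise, a small ratio $\beta/\gamma$, and a specified initial point. Proposition 4.1 shows that some restriction on the initial point is necessary. We have not computed the constants, and our separation condition is stronger than those known for convex programming [4, 10]. It remains open whether the factor $\log s$ can be removed, and whether the zero-filled start suffices for every dynamic range.
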